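# The Round Complexity of Learning Optimal Commitment in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender can learn an optimal strategy in a Stackelberg security game from polynomially many best responses of the attacker. Existing algorithms wait for each response before choosing the next deployment. We determine how much of this waiting is necessary. Consider games with $n$ targets, schedules closed under subsets, and linear utilities with $B$-bit coefficients, where $B\ge 10\log_2 n$. If computation is free and a sufficiently large polynomial number of queries may be asked at once, the number of rounds needed to find an optimal strategy is

$$\Theta\!\left(\frac{B+n\log\big(1+B\sqrt{(\log n)/n}\big)}{\log(nB)}\right).$$

This is $\Theta(\sqrt{n\log n})$ for $B=\Theta(\log n)$, and $\Theta(n)$ for $n^{0.51}\le B\le n$. The lower bound uses a single resource, and for $B\le n$ it holds even if a constant additive error is allowed.

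## 1 Introduction

Patrols against smugglers and poachers are often planned with a *Stackelberg security game*. The defender fixes a randomized allocation of resources to $n$ targets, and the attacker studies it and picks a target. Planning requires the attacker's payoffs, which the defender seldom knows.

Letchford et al. [7] proposed to learn from *best-response queries*: deploy a strategy and see what is attacked. Blum, Haghtalab and Procaccia [1] proved that in security games, under a margin assumption, the number of queries can be polynomial in $n$ and in the bit length $B$ of the payoffs. Peng et al. [11] reduced it to $O(n^3B)$. The Clinch algorithm of Haghtalab et al. [3] uses a nearly optimal $\widetilde O(n)$ queries for an approximate solution, and $O(n^2B)$ for an exact one.

These bounds count deployments, which is not the same as counting time. A deployment must stay in place until the attacker has observed it and reacted. An agency that faces the same kind of attacker at many similar sites can run many deployments together, so its learning time is the number of *rounds*.

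The algorithm of [1] is sequential by design. It descends a hierarchy of $n$ nested polytopes, and the optimum for the targets seen so far exposes one further target. The random sampling of [7] needs no hierarchy, but may take exponentially many queries to expose a target. How deep must the hierarchy be if the number of queries is to stay polynomial? Query lower bounds do not say, because a single round can return more bits than it takes to describe the game.

**Our approach and results.** We answer this question up to a constant factor, for the games of [1] with $B\ge10\log_2n$. With polynomially many queries per round, the main cases are as follows.

| Bits per coefficient | Rounds |
|---|---|
| $B\le\sqrt{n/\log n}$ | $\Theta\big(B\sqrt{n/\log n}\big)$ |
| $B\ge n^{0.51}$ | $\Theta(n+B/\log B)$ |

Thus a hierarchy of linear depth is unavoidable once payoffs have $n^{0.51}$ bits. For payoffs of logarithmic length the right depth is $\Theta(\sqrt L)$, where $L$ is the representation length of the game. There are three ingredients.

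- We construct one-resource games in which the defender must get past a randomly ordered chain of targets. Payoffs and their slopes shrink along the chain at different geometric rates. As a result, the defender never has enough spare coverage to suppress many unknown targets at once.
- We give a matching algorithm for all schedule structures that are closed under subsets. It extrapolates its last two iterates and adds random coverage. The chance of success is governed by second differences of a convex log-volume function, and these telescope.
- We give a deterministic algorithm with $\widetilde O(B\sqrt n)$ rounds and only $\widetilde O(nB)$ queries in total. For $B\le\sqrt n$, and up to logarithmic factors, parallel deployments therefore give a linear speedup until there are $\sqrt n$ of them. No polynomial number gives more.

To our knowledge, no earlier algorithm for this problem has a number of rounds sublinear in $n$, and no earlier lower bound goes beyond counting. The closest work is [3], which uses batching to limit manipulation by a patient attacker and measures regret. We rely on its description of the optimal strategy.

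Hiding a random sequence that can be uncovered only a few items per round is the classical method of Karp et al. [4] and Nemirovski [9]; see also Bubeck et al. [2]. Their instances hide a set system or a general convex function. In a security game the feasible set is known and each target has just two unknown numbers, so a different construction is needed. Our upper bound borrows the viewpoint of path-following interior point methods [10], and uses multiplicative weights [8].

## 2 Preliminaries

There are $n$ targets. A mixed strategy of the defender induces a *coverage vector* $\mathbf p\in[0,1]^n$, and we identify the two. We write $\mathbf p\preceq\mathbf p'$ for coordinatewise inequality, and $x_+=\max(x,0)$. A *$B$-bit game* consists of the following.

- **A known polytope $\mathcal P$ of implementable coverage vectors.** It is *down-closed*: $\mathbf 0\preceq\mathbf p\preceq\mathbf p'\in\mathcal P$ implies $\mathbf p\in\mathcal P$. This holds whenever subsets of schedules are schedules [1, Lemma 2]. Every target can be covered, so $\mathcal P$ contains the unit vectors $\mathbf e_t$.
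- **Known defender utilities** $U_d(t,p_t)\in[-1,1]$, linear and increasing in $p_t$.
- **Unknown attacker utilities** $U_a(t,p_t)=a_t-b_tp_t\in[-1,1]$. Here $b_t>0$, and $a_t,b_t$ are rationals with denominators at most $2^B$. In particular $2^{-B}\le b_t\le2$.

The attacker chooses a target maximizing $U_a(t,p_t)$. Ties are broken in the defender's favor, and then by index. A strategy is *$\epsilon$-optimal* if the defender's resulting payoff is within $\epsilon$ of the maximum. A *one-resource game* has $\mathcal P=\{\mathbf p\succeq\mathbf 0:\sum_tp_t\le1\}$.

Throughout, $n$ is sufficiently large and $B\ge10\log_2n$ is an integer. The representation length in [1] is $L=n\log n+nB$, so the condition on $B$ changes $L$ by at most a constant factor.

## 3 Problem Formulation and Technical Approach

In each *round*, an algorithm submits up to $q$ points of $\mathcal P$ and is told the attacked target for each. As in [1], computation is free. Let $\rho(n,B,q)$ be the least number of rounds in which a randomized algorithm finds an exactly optimal strategy, with probability at least $2/3$, in every $B$-bit game.

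All our arguments concern one curve. Let $v^*=\min_{\mathbf p\in\mathcal P}\max_tU_a(t,p_t)$, and define the *gap* of $\mathbf p\in\mathcal P$ by

$$g(\mathbf p)=\max_tU_a(t,p_t)-v^*\in[0,2].$$

The gap is convex and coordinatewise nonincreasing. Put $d_t=a_t-v^*$, and for $s\ge0$ define

$$\pi_t(s)=(d_t-s)_+/b_t,\qquad \mathbf p^*=\pi(0).$$

Each $\pi_t$ is convex and nonincreasing, and can bend only at $d_t$. The curve $\pi$ is the water-filling path of Kiekintveld et al. [6]. The next lemma restates the structure found in [3].

**Lemma 1.** *Let $\mathbf p\in\mathcal P$ and $s\ge0$. Then $g(\mathbf p)\le s$ if and only if $\mathbf p\succeq\pi(s)$. If $t$ is attacked at $\mathbf p$, then $p_t=\pi_t(g(\mathbf p))$. The vector $\mathbf p^*$ lies in $\mathcal P$ and is optimal.*

*Proof.* The first two claims follow by rearranging $d_t-b_tp_t\le s$ and $d_t-b_tp_t=g(\mathbf p)$. A point of gap zero dominates $\mathbf p^*$, so $\mathbf p^*\in\mathcal P$. If $t$ is attacked at $\mathbf p$, then $d_t\ge0$ and $p_t\le p_t^*$. Hence $t$ is also a best response to $\mathbf p^*$, where the defender receives at least $U_d(t,p^*_t)\ge U_d(t,p_t)$. ∎

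Learning thus amounts to following $\pi$ towards $s=0$. The difficulty is that target $t$ is invisible until some query has gap at most $d_t$. The lower bound makes the bends of $\pi$ hard to guess, and the upper bound limits how hard they can be in total. For the latter we use one classical result.

**Theorem** (Prékopa [12], special case). *If $C\subseteq\mathbb R^a\times\mathbb R^b$ is compact and convex, then $\mathbf y\mapsto\operatorname{vol}_b\{\mathbf u:(\mathbf y,\mathbf u)\in C\}$ is log-concave.*

## 4 Main Result

**Theorem 1.** *Fix a constant $c\ge25$. For $B\ge10\log_2n$ and $q=(nB)^c$,*

$$\rho(n,B,q)=\Theta\!\left(\frac{B+n\log\big(1+B\sqrt{(\log n)/n}\big)}{\log(nB)}\right).$$

*The lower bound holds for one-resource games. If $B\le n$, it holds even for finding a $\frac12$-optimal strategy in one-resource games where every target is attacked throughout some ball of radius $2^{-B-3}$ in $\mathcal P$.*

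The last condition implies the margin assumption of [1]. The upper bound needs no margin assumption. The same proofs show how little is gained from superpolynomially many queries.

**Theorem 2.** *If $B\ge10\log_2n$ and $(nB)^{25}\le q\le\exp(n/B^2)$, then $\rho(n,B,q)=\Theta\big(B\sqrt{n/\log q}\big)$.*

For $B\le\sqrt n$, the large polynomial serves only to remove logarithmic factors.

**Theorem 3.** *For $B\ge10\log_2n$, a deterministic algorithm finds an optimal strategy with $O(nB\log B)$ queries in $O\big(B(\sqrt n\log n+\log B)\big)$ rounds. If also $B\le\sqrt n$ and $1\le q\le n^{O(1)}$, then $\rho(n,B,q)$ equals $B(n/q+\sqrt n)$ up to factors polylogarithmic in $n$.*

Section 4.1 contains the lower bound construction, and Sections 4.2–4.4 develop the matching algorithm. Proofs not given here, including that of Theorem 3, are in the appendix.

### 4.1 A Hierarchy That Cannot Be Skipped

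All games in this section have one resource and the defender utilities

$$U_d(1,x)=\frac{1+x}2,\qquad U_d(t,x)=\frac{x-2t}{2n}\quad(t\ge2).$$

The ranges of these functions are disjoint, so ties always go to the smallest index.

**Lemma 2.** *Let $k,h$ be positive integers and let $\theta$ be real, with*

$$k\le n/4,\qquad 1/n\le\theta\le1/(2h),\qquad k\theta\le B/20.$$

*There is a distribution over one-resource $B$-bit games on which any algorithm with $R\le k/(2h)-1$ rounds of $q$ queries finds a $\frac12$-optimal strategy with probability at most*

$$nq\left(\frac{20}{nh\theta^2}\right)^h.$$

*In each of these games, every target is attacked throughout some ball of radius $2^{-B-3}$ in $\mathcal P$.*

*Proof.* **The games.** Let $\gamma=2^{-\lfloor B/2\rfloor}$ and $y_k=n\gamma$. For $j=k,\dots,2$, let $y_{j-1}$ be the least multiple of $\gamma$ that is at least $(1+\theta)y_j$. Since $\gamma\le\theta y_j$,

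$$(1+\theta)y_j\le y_{j-1}\le(1+2\theta)y_j. \tag{1}$$

Using $n^2\le2^{B/5}$, we get

$$n\gamma+\sum_{j=1}^ky_j\le n^2\gamma e^{2k\theta}\le2^{B/5}\,2^{(1-B)/2}\,e^{B/10}\le\tfrac12 .$$

Assign *ranks* $1,\dots,k$ to uniformly random distinct targets in $\{3,\dots,n\}$, and rank $0$ to target 2. The target of rank $j\ge1$ has *weight* $y_j$. Every unranked target, including target 1, has weight $\gamma$. Target 2 has the weight $y_0\ge1/2$ that makes the weights sum to one. A target $t$ of weight $w_t$ has

$$U_a(t,x)=w_t(w_t-x).$$

The coefficients are multiples of $\gamma^2$, so this is a $B$-bit game.

At $\mathbf p=\mathbf w$ all targets tie, target 1 is attacked, and the defender receives more than $1/2$. Any other attack gives a negative payoff. So every $\frac12$-optimal strategy draws an attack on target 1.

For the margin, halve coordinate $t$ of $\mathbf w$ and take the ball of radius $\gamma^2/8\ge2^{-B-3}$ around the result. Its points are nonnegative, with coordinate sum at most $1-\gamma/2+n\gamma^2/8\le1$. On this ball target $t$ has utility at least $3\gamma^2/8$, and every other target has utility at most $\gamma^2/8$.

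**Breakthroughs.** Fix the algorithm's random choices, and regard its output as a query in round $R+1$. For a round $r\le R+1$, put $j=2h(r-1)$ and $y=y_{j+2h}$. Call a query of this round a *breakthrough* if all targets of ranks $0,\dots,j+2h$ have utility less than $y^2$.

Every other target has weight less than $y$, and so always has utility less than $y^2$. Therefore the answer to a query that is not a breakthrough has rank at most $j+2h$. This answer is not target 1, and it is determined by the query and the locations of ranks $0,\dots,j+2h$.

By induction, the locations of ranks $0,\dots,j$ determine whether a breakthrough occurred before round $r$. If none did, they also determine the queries of round $r$. Condition on such locations, and fix one of these queries, $\mathbf p$.

**The chance of a breakthrough.** Suppose $\mathbf p$ is a breakthrough. Then it covers the target of rank $i\le j+2h$ with probability more than $y_i-y^2/y_i$. The total coverage outside ranks $0,\dots,j$ is consequently at most

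$$\frac{y^2}{y_0}+\sum_{i=1}^j\frac{y^2}{y_i}+\sum_{i>j}y_i+n\gamma\;\le\;y+\frac y\theta+\frac{(1+2\theta)^{2h}\,y}{\theta}+y\;\le\;\frac{10y}\theta. \tag{2}$$

Here we summed geometric series using (1), and used $\theta\le1/2$ and $(1+2\theta)^{2h}\le e^2$. On the other hand, each rank $i\in\{j+1,\dots,j+h\}$ has coverage more than

$$y_i-y^2/y_i\ge y_i-y\ge h\theta y.$$

Let $A$ be the set of targets outside ranks $0,\dots,j$ whose coverage exceeds $h\theta y$. This set is fixed by our conditioning. A breakthrough requires that $|A|\le10/(h\theta^2)$, by (2), and that ranks $j+1,\dots,j+h$ all lie in $A$. These ranks are a uniform sample without replacement from $n-2-j\ge n/2$ targets. So the probability of a breakthrough is at most $(20/(nh\theta^2))^h$.

The algorithm can succeed only if there is a first breakthrough. A union bound over at most $nq$ queries completes the proof. ∎

We also need two standard counting bounds, proved in Appendix A.1.

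**Lemma 3.** *Even for one-resource games, finding an optimal strategy takes $\Omega(B/\log(q+1))$ rounds and $\Omega(nB/(q\log n))$ rounds.*

### 4.2 Trimming and Rounding

Our algorithms maintain a lower bound $\boldsymbol\ell\preceq\mathbf p^*$ and drive its gap down to $\tau=2^{-8B}$. Gaps cannot be observed. Nevertheless, one round suffices to bring the gap of $\boldsymbol\ell$ close to the best gap in any given set of strategies.

---

**Algorithm 1** TRIM (lower bound $\boldsymbol\ell$, finite set $X\subseteq\mathcal P$, accuracy $\eta$)

1. Let $Y=\{(\eta\tau/2)(1+\eta)^i:i=0,1,\dots\}\cap(0,1]$.
2. For all $\mathbf p\in X$, targets $t$, and $y\in Y$ with $\ell_t+y\le p_t$, query $\mathbf p$ with coordinate $t$ lowered to $\ell_t+y$. If $t$ is attacked, record this value for $t$.
3. Return $\boldsymbol\ell'$, where $\ell'_t$ is the largest value recorded for $t$, or $\ell_t$ if there is none.

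---

**Lemma 4.** *Let $\mathbf 0\preceq\boldsymbol\ell\preceq\mathbf p^*$ and $s=\min_{\mathbf p\in X}g(\mathbf p)$. Then $\boldsymbol\ell\preceq\boldsymbol\ell'\preceq\max(\boldsymbol\ell,\pi(s))$. If $g(\boldsymbol\ell)\ge\tau$, then $g(\boldsymbol\ell')\le s+\eta\, g(\boldsymbol\ell)$.*

Once the gap is at most $\tau$, the optimum can be recovered exactly.

**Lemma 5.** *Given $\mathbf 0\preceq\boldsymbol\ell\preceq\mathbf p^*$ with $g(\boldsymbol\ell)\le\tau$, and an integer $M\ge2$, one can compute $\mathbf p^*$ deterministically in $O(1+B/\log M)$ rounds of at most $nM$ queries.*

The proofs are in Appendices A.2 and A.3.

### 4.3 The Volume above a Strategy

For a set $S$ of targets and $\mathbf z\succeq\mathbf 0$, let

$$Q_S(\mathbf z)=\{\mathbf u\in\mathbb R_{\ge0}^S:\mathbf z+\mathbf u\in\mathcal P\},\qquad F_S(\mathbf z)=-\ln\operatorname{vol}_{|S|}Q_S(\mathbf z),\qquad f_S(s)=F_S(\pi(s)).$$

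Thus $Q_S(\mathbf z)$ is the coverage that can still be added on $S$. A point has zero-dimensional volume one, so $f_\emptyset=0$. The next lemma is proved in Appendix A.4.

**Lemma 6.** *$F_S$ is convex and coordinatewise nondecreasing. The function $f_S$ is finite, convex and nonincreasing on $(0,\infty)$. For $0<s'\le s$,*

$$f_S(s')-f_S(s)\le|S|\ln(s/s').$$

### 4.4 The Algorithm

Fix an integer $M\ge nB$, and put

$$m=\ln M,\qquad N=M^8,\qquad\eta=M^{-10},\qquad\Lambda=\ln(2/\tau)=\Theta(B).$$

Extrapolation handles the coordinates in which $\pi$ is currently straight. Random coverage should be spent on those that are about to bend, and we let experts guess which these are.

For an integer $K\ge1$, a *plan* assigns a triple in $\{1,\dots,K\}^3$ to every target. For $1\le i\le K$, let $S_i$ be the set of targets whose triple contains $i$, and let $S_0=\emptyset$. There are $K^{3n}$ plans, and each has $\sum_i|S_i|\le3n$.

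In iteration $j$, a plan makes a random *proposal* as follows.

- Draw $S$ uniformly from the list $S_0,\dots,S_K$, and $\lambda$ uniformly from $\{i/M^4:1\le i\le M^5\}$.
- Extrapolate to $\mathbf z=\boldsymbol\ell^{j-1}+\lambda(\boldsymbol\ell^{j-1}-\boldsymbol\ell^{j-2})$.
- Propose $\mathbf z+\mathbf u$, with $\mathbf u$ uniform in $Q_S(\mathbf z)$. If this set has volume zero, propose $\mathbf 0$.

---

**Algorithm 2** FOLLOW-PATH (parameters $M,K,R$)

Set $\boldsymbol\ell^{-1}=\boldsymbol\ell^0=\mathbf 0$ and $X=\emptyset$. Give each plan weight $K^{-3n}$. For $j=1,\dots,R$:

1. Let $\mu_j$ be the mixture of the plans' proposal distributions, in proportion to their weights. Add $N$ independent samples from $\mu_j$ to $X$. Set $\boldsymbol\ell'=\mathrm{TRIM}(\boldsymbol\ell^{j-1},X,\eta)$.
2. Let $\omega_t=\max\{x:\boldsymbol\ell'+x\mathbf e_t\in\mathcal P\}$. Add $\boldsymbol\ell'+\boldsymbol\omega/n$ to $X$. Set $\boldsymbol\ell^j=\mathrm{TRIM}(\boldsymbol\ell',X,\eta)$.
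3. Multiply the weight of each plan by $1+N\cdot\Pr[\text{a fresh iteration-}j\text{ proposal of this plan is}\succeq\boldsymbol\ell^j]$.

Return $\boldsymbol\ell^R$.

---

Each iteration takes two rounds. We will always have $R\le M^2$, so a round has at most $R(N+1)\,n\,|Y|\le M^{25}$ queries.

Write $g_j=g(\boldsymbol\ell^j)$ and $\Delta_j=g_{j-1}-g_j$. Let $s_j$ be the least gap among the $N$ samples of iteration $j$. Call iteration $j$ *tame* if $g_j\ge g_{j-1}/M$.

**Lemma 7.** *All queries are feasible, and $\boldsymbol\ell^0\preceq\boldsymbol\ell^1\preceq\dots\preceq\mathbf p^*$. If $g_R>\tau$, then for $1\le j\le R$:*

1. *$\pi(g_j)\preceq\boldsymbol\ell^j\preceq\pi((g_j-\eta g_{j-1})_+)$;*
2. *$g_j\le(1-\frac1{2n})g_{j-1}$;*
3. *if $j$ is tame, then $g_j<s_j$.*

Call $j\ge3$ *regular* if $j-2$, $j-1$ and $j$ are tame. Call target $t$ *relevant* to $j$ if $(1-\frac1{2n})g_j<d_t<g_{j-2}$. By part 2, a target relevant to $j$ is not relevant to any $j'\ge j+3$. So each target is relevant to at most three iterations.

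For a set $S$, define the secant slopes

$$\sigma^S_j=\frac{f_S(g_j)-f_S(g_{j-1})}{\Delta_j}.$$

By Lemma 6, they are nondecreasing in $j$ and satisfy $0\le\sigma_j^S\le|S|/g_j$. Their increments measure how hard the next iterate is to predict.

**Lemma 8.** *Fix a run with $g_R>\tau$. Let $j$ be regular, and let $S$ contain all targets relevant to $j$. A fresh iteration-$j$ proposal that uses $S$ dominates $\boldsymbol\ell^j$ with probability at least*

$$M^{-5}\exp\!\big(-2-\Delta_j(\sigma^S_j-\sigma^S_{j-1})\big).$$

These two lemmas are proved in Appendices A.5 and A.6. Lemma 7 says that a tame iterate beats $N$ samples, so it is hard to predict. Lemma 8 says that slowly moving iterates are mostly easy to predict. Together they force the iterates to move quickly.

**Lemma 9.** *With probability at least $1-2^{-R}$ we have $g_R\le\tau$, provided that one of the following holds:*

*(A) $K=1$ and $R\ge100(n+\Lambda/m)$;*

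*(B) $K\le\Lambda$ and $R\ge100\Big(\Lambda+\dfrac{n\ln K}m+\Lambda\sqrt{\dfrac n{Km}}\Big)$.*

*Proof.* Let $Z_j=1+N\mu_j\{\mathbf p:g(\mathbf p)<s_j\}$. A fresh sample strictly beats $N$ others with probability at most $1/(N+1)$, by symmetry. So $Z_j$ has expectation at most 2 given the earlier iterations. By Markov's inequality, $\prod_jZ_j\le4^R$ with probability at least $1-2^{-R}$.

Fix a run in which this holds, and suppose that $g_R>\tau$. We bound the final total weight $W$ from both sides. In both cases $R\ge100(1+\Lambda/m)$, and $m\ge10$ because $n$ is large.

**Upper bound on $W$.** Iteration $j$ multiplies the total weight by $1+N\mu_j\{\mathbf p:\mathbf p\succeq\boldsymbol\ell^j\}$. If $j$ is tame, this is at most $Z_j$ by Lemma 7. Since

$$\sum_{j=1}^R\ln(g_{j-1}/g_j)<\Lambda, \tag{3}$$

at most $\Lambda/m$ iterations are not tame. Hence

$$\ln W\le R\ln4+(\Lambda/m)\ln(1+N)\le R\ln 4+9\Lambda\le Rm/4. \tag{4}$$

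It also follows that at least $0.9R$ iterations are regular.

**A good plan.** We find a plan, a set $J$ of at least $R/2$ regular iterations, and for each $j\in J$ a set $S(j)$ of the plan that contains the targets relevant to $j$. We then bound

$$H=\sum_{j\in J}\Delta_j\big(\sigma_j^{S(j)}-\sigma_{j-1}^{S(j)}\big).$$

In case (A), at most $3n\le0.03R$ iterations have a relevant target. Let $J$ consist of the other regular iterations, and take $S(j)=\emptyset$. Then $H=0$.

In case (B), let $J$ consist of the regular iterations with $\ln(g_{j-1}/g_j)\le10\Lambda/R$. By (3), $|J|\ge0.8R$. For $j\in J$ we have $\Delta_j\le(20\Lambda/R)g_j$.

Cut $(\tau,2]$ into $K$ intervals of logarithmic length $\Lambda/K$. Let *block* $i$ consist of the iterations $j\ge3$ with $g_j$ in the $i$th interval. Each target is relevant to at most three iterations. So there is a plan in which every $S_i$ contains all targets relevant to iterations of block $i$. Take $S(j)=S_i$ on block $i$.

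For a block $\{j_0,\dots,j_1\}$ with index $i$, write $\sigma_j=\sigma_j^{S_i}$. Summation by parts gives

$$\sum_{j=j_0}^{j_1}g_j(\sigma_j-\sigma_{j-1})\le g_{j_1}\sigma_{j_1}+\sum_{j=j_0}^{j_1-1}(g_j-g_{j+1})\sigma_j\le|S_i|\Big(1+\ln\frac{g_{j_0}}{g_{j_1}}\Big)\le\frac{2\Lambda|S_i|}K.$$

All terms on the left are nonnegative. Summing over blocks, we obtain $H\le120n\Lambda^2/(KR)$.

In both cases, the hypothesis on $R$ yields $3n\ln K+H\le Rm/20$.

**Lower bound on $W$.** Weights never decrease. In an iteration $j\in J$, our plan draws $S(j)$ with probability at least $1/(K+1)\ge1/M$. By Lemma 8, its weight is multiplied by at least $NM^{-6}e^{-2}\ge M$ times the exponential of minus the $j$th term of $H$. Therefore

$$\ln W\ge-3n\ln K+Rm/2-H\ge0.45Rm,$$

which contradicts (4). ∎

It remains to choose the parameters.

*Proof of Theorem 1.* **Upper bound.** Let $M=nB$. Run Algorithm 2 with the least $R$ allowed by the case of Lemma 9 named below, and then apply Lemma 5.

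If $B\ge n^{0.6}$, use case (A). This takes $O(n+B/\log(nB))$ rounds. That is the claimed bound, since here $\log(1+B/\sqrt n)=\Omega(\log(nB))$.

If $B<n^{0.6}$, then $m=\Theta(\log n)$. Put $x=B\sqrt{m/n}$, and use case (B) with $K=\lceil x^2\rceil\le\Lambda$. For $x\le1$ the number of rounds is $O(nx/m)$, and for $x>1$ it is $O(n\ln(2x)/m)$. Both are $O(n\log(1+x)/\log n)$.

**Lower bound.** Lemma 3 gives the term $B/\log(nB)$, which dominates when $B\ge n^2$. So assume $B<n^2$. Let $\nu=\lceil\ln(4nq)\rceil$, which is $\Theta(\log n)$.

First apply Lemma 2 with

$$h=\nu,\qquad\theta=8/\sqrt{n\nu},\qquad k=\big\lfloor\min(n/4,\;B\sqrt{n\nu}/160)\big\rfloor.$$

Its hypotheses hold whenever $\nu\le n/256$, and the success probability is at most $nqe^{-\nu}\le1/4$. So the number of rounds needed is

$$\Omega\big(\min(n/\nu,\;B\sqrt{n/\nu})\big). \tag{5}$$

Now let $B'=\min(B,n^{0.6})$ and $x=B'\sqrt{\nu/n}$. The second term of the theorem is $\Theta(n\log(1+x)/\nu)$. If $x\le10^4$, it follows from (5). Otherwise apply Lemma 2 with

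$$h=\lceil\nu/\ln x\rceil,\qquad\theta=B'/(5n),\qquad k=\lfloor n/4\rfloor.$$

The hypotheses hold for large $n$. Moreover $nh\theta^2/20\ge x^2/(500\ln x)\ge x$, so the success probability is at most $nqx^{-h}\le1/4$. Since $\ln x\le\nu$, the number of rounds needed is $\Omega(k/h)=\Omega(n\ln x/\nu)$.

For $B\le n$ the second term dominates the first, up to a constant. The last sentence of the theorem therefore follows from Lemma 2 alone. ∎

*Proof of Theorem 2.* For the upper bound, take $M=\lfloor q^{1/25}\rfloor$ and $K=1$ in case (B) of Lemma 9, and apply Lemma 5. For the lower bound, $\nu=\lceil\ln(4nq)\rceil\le2\ln q\le2n/B^2\le n/256$. So (5) applies, and it gives $\Omega(B\sqrt{n/\log q})$. ∎

## 5 Discussion

The successive discovery of targets in [1] reflects a real feature of the problem. Even with one resource and a constant error tolerance, polynomially many queries per round leave $\Omega(\sqrt{n\log n})$ rounds for payoffs with $\lceil10\log_2n\rceil$ bits, and $\Omega(n)$ rounds for payoffs with $n^{0.51}$ bits.

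Two qualifications are in order. First, the lower bound is a worst-case statement, and its games use payoffs on many different scales. Attackers whose payoffs are all of comparable size may be learnable faster. Second, Algorithm 2 serves to show that the lower bound is tight: it asks a very large polynomial number of queries and is not computationally efficient. The algorithm of Theorem 3 is much simpler. It mainly solves one concave program per phase and doubles coverage increments, which makes it the natural starting point for practical use.

# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 3

We use one resource and the defender utilities of Section 4.1, and we fix the algorithm's random choices.

For the first bound, let $y\in(0,1)$ be a uniformly random multiple of $2^{-B}$. Set $U_a(1,x)=y-x$, $U_a(2,x)=1-y-x$, and $U_a(t,x)=-(1+x)/2$ for $t>2$. Only targets 1 and 2 are ever attacked, and target 1 is attacked exactly when $p_1-p_2\le2y-1$. The unique optimum is $(y,1-y,0,\dots,0)$. Each query compares $y$ with a threshold, so a round has at most $q+1$ outcomes. Thus $R$ rounds succeed with probability at most $(q+1)^R/(2^B-1)$.

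For the second bound, let $\mathbf y$ be uniform among the probability vectors with entries in $2^{-B}\mathbb Z$, and set $U_a(t,x)=y_t-x$. Then $v^*=0$ and $\mathbf p^*=\mathbf y$. An optimal strategy draws an attack on target 1 with $p_1=y_1$. It therefore has gap zero and equals $\mathbf y$. There are at least $(2^B/n)^{n-1}=2^{\Omega(nB)}$ such vectors, and at most $n^{qR}$ transcripts. ∎

### A.2 Proof of Lemma 4

Every query lowers a coordinate of a point of $X$. So it is feasible and has gap at least $s$. By Lemma 1, a value recorded for $t$ is at most $\pi_t(s)$. This proves the first claim.

For the second, it suffices to show that $b_t(\pi_t(s)-\ell'_t)\le\eta\, g(\boldsymbol\ell)$ for every $t$. Let $D=\pi_t(s)-\ell_t$. If $D\le\eta\tau/2$, this follows from $b_t\le2$.

Otherwise $\pi_t(s)>0$, and $b_tD=d_t-s-b_t\ell_t\le g(\boldsymbol\ell)$. Let $y$ be the largest element of $Y$ below $D$, so that $D-y\le\eta D$. Take $\mathbf p\in X$ of gap $s$. Then $\ell_t+y<\pi_t(s)\le p_t$, so the query for $(\mathbf p,t,y)$ is made. In this query, $t$ is the only target with utility above $v^*+s$. Hence $\ell'_t\ge\ell_t+y$, as required. ∎

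### A.3 Proof of Lemma 5

Query $\mathbf 0$ and let $o$ be the response, so that $a_o=\max_ta_t$. Reparametrize the path by the coverage of $o$: for $x\ge0$, let

$$c_t(x)=\alpha_t(x-\beta_t)_+,\qquad\alpha_t=b_o/b_t,\qquad\beta_t=(a_o-a_t)/b_o.$$

Then $\mathbf c(x)$ is the least nonnegative vector that holds every utility to at most $a_o-b_ox$. With $x^*=p_o^*$, we have $\mathbf c(0)=\mathbf 0$ and $\mathbf c(x^*)=\mathbf p^*$. Also, $\mathbf c(x)\in\mathcal P$ if and only if $x\le x^*$.

Each pair $(\alpha_t,\beta_t)$ lies in a known set of $2^{O(B)}$ candidates, and $\alpha_t\le2^{B+1}$. The candidate breakpoints $\beta$ have denominators at most $2^{3B+1}$. So distinct ones differ by at least $2^{-6B-2}$.

*Evaluating $\mathbf c$.* Suppose we know $x$ and a point $\mathbf p\in\mathcal P$ with $\mathbf p\succeq\mathbf c(x)$. For $t\ne o$, query $\mathbf p$ with $p_o$ lowered to $x$ and $p_t$ lowered to some $y\ge0$. Target $t$ is attacked if $y<c_t(x)$, and is not attacked if $y>c_t(x)$. The value $c_t(x)$ is one of $2^{O(B)}$ known numbers in $[0,p_t]$. An $M$-ary search, with $y$ strictly between consecutive candidates, identifies it in $O(1+B/\log M)$ rounds. All targets are searched in parallel. We will use at most three such evaluations.

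*Starting point.* Let $x_0=(\ell_o-2^B\tau)_+$. Either $x_0=0$ or $b_o(x^*-x_0)\ge\tau$. In both cases $\mathbf c(x_0)\preceq\pi(\tau)\preceq\boldsymbol\ell$, so we can evaluate $\mathbf c(x_0)$. Since $b_o(x^*-\ell_o)\le\tau$, we have $x^*-x_0\le2^{B+1}\tau<2^{-6B-2}$. Thus $[x_0,x^*]$ contains at most one candidate breakpoint.

*Advancing.* Suppose we know $x\le x^*$ and $\mathbf c(x)$. If $x<x^*$, then $\mathbf c(x)\preceq(x/x^*)\mathbf p^*$ by convexity. Since $\mathbf 1/n\in\mathcal P$, it follows that $\mathbf c(x)+\kappa\mathbf 1\in\mathcal P$ for some $\kappa>0$. So if there is no such $\kappa$, we have found $\mathbf p^*$.

Otherwise, let $\beta$ be the least candidate breakpoint above $x$, or $\infty$ if there is none. Choose $x'\in(x,\beta)$ with $x'-x\le2^{-B-1}\kappa$. Then $\mathbf c(x')\preceq\mathbf c(x)+\kappa\mathbf 1$, so we can evaluate $\mathbf c(x')$. The path is affine between $x$ and $\beta$, so we now know it on that whole interval. Using our knowledge of $\mathcal P$, we move to $\min(\beta,x^*)$. Two such moves lead from $x_0$ to $x^*$. ∎

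### A.4 Proof of Lemma 6

The set $\{(\mathbf z,\mathbf u):\mathbf z\succeq\mathbf 0,\ \mathbf u\in\mathbb R_{\ge0}^S,\ \mathbf z+\mathbf u\in\mathcal P\}$ is compact and convex, so $F_S$ is convex by Prékopa's theorem. It is nondecreasing because $\mathcal P$ is down-closed. Each $\pi_t$ is convex and nonincreasing, and hence so is $f_S$.

Let $\theta=s'/s$ and $\mathbf u\in Q_S(\pi(s))$. By convexity of $\pi$,

$$\pi(s')+\theta\mathbf u\preceq\theta(\pi(s)+\mathbf u)+(1-\theta)\mathbf p^*\in\mathcal P.$$

So $\theta\, Q_S(\pi(s))\subseteq Q_S(\pi(s'))$. For $s\ge2$ we have $\pi(s)=\mathbf 0$, and $Q_S(\mathbf 0)$ has positive volume. Taking volumes in the inclusion gives both finiteness and the inequality. ∎

### A.5 Proof of Lemma 7

Proposals lie in $\mathcal P$ by definition. The point $\boldsymbol\ell'+\boldsymbol\omega/n$ is the average of the feasible points $\boldsymbol\ell'+\omega_t\mathbf e_t$. So $X\subseteq\mathcal P$.

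Let $\hat s_j$ be the least gap in $X$ at the end of iteration $j$. It is nonincreasing in $j$. Lemma 4 gives, by induction, $\boldsymbol\ell^{j-1}\preceq\boldsymbol\ell'\preceq\boldsymbol\ell^j\preceq\pi(\hat s_j)\preceq\mathbf p^*$.

Now assume $g_R>\tau$, so that the second claim of Lemma 4 applies to every call. It gives $g_j\le\hat s_j+\eta g_{j-1}$. Together with Lemma 1, this proves part 1.

Since $\boldsymbol\ell'\preceq\mathbf p^*$, down-closure gives $\omega_t\ge p_t^*-\ell'_t$. Hence $\boldsymbol\ell'+\boldsymbol\omega/n\succeq(1-\frac1n)\boldsymbol\ell'+\frac1n\mathbf p^*$, so this point has gap at most $(1-\frac1n)g(\boldsymbol\ell')$. By Lemma 4,

$$g_j\le\big(1-\tfrac1n+\eta\big)g(\boldsymbol\ell')\le\big(1-\tfrac1{2n}\big)g(\boldsymbol\ell').$$

This proves part 2. If $j$ is tame, then

$$\big(1+\tfrac1{2n}\big)g_j\le g(\boldsymbol\ell')\le s_j+\eta g_{j-1}\le s_j+M^{-9}g_j,$$

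which proves part 3. ∎

### A.6 Proof of Lemma 8

We omit $S$ from the notation. Let $\xi=M^{-7}g_j$. Regularity gives $\eta g_{j-3}\le\xi$. So, by Lemma 7,

$$\pi(g_i)\preceq\boldsymbol\ell^i\preceq\pi(g_i-\xi)\qquad\text{for }i=j-2,\ j-1,\ j. \tag{6}$$

We also have $g_{j-2}/(2n)\le\Delta_{j-1}\le M^2g_j$. In particular, $\lambda_0=\Delta_j/\Delta_{j-1}$ is at most $2n$.

With probability at least $M^{-5}$, the proposal draws $\lambda\in[\lambda_0+M^{-4},\lambda_0+2M^{-4}]$. Fix such a $\lambda$. Then $1+\lambda\le M$, and

$$(1+\lambda)\xi\le(\lambda-\lambda_0)\Delta_{j-1}\le2M^{-2}g_j. \tag{7}$$

*The extrapolation does not overshoot by much.* Define

$$s=(1+\lambda)(g_{j-1}-\xi)-\lambda g_{j-2}=g_j-(\lambda-\lambda_0)\Delta_{j-1}-(1+\lambda)\xi.$$

By (7), $(1-4M^{-2})g_j\le s\le g_j-\xi$. So $\boldsymbol\ell^j\preceq\pi(s)$. By (6) and convexity of $\pi$,

$$\mathbf z\preceq(1+\lambda)\pi(g_{j-1}-\xi)-\lambda\pi(g_{j-2})\preceq\pi(s).$$

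*Outside $S$, extrapolation suffices.* Let $t\notin S$. Since $t$ is not relevant to $j$, the function $\pi_t$ is affine on $[g_j-\xi,g_{j-2}]$, with some slope $-\alpha\le0$. By (6),

$$z_t\ge(1+\lambda)\pi_t(g_{j-1})-\lambda\pi_t(g_{j-2}-\xi)=\pi_t(g_{j-1})+\alpha\lambda(\Delta_{j-1}-\xi).$$

By (7), $\lambda(\Delta_{j-1}-\xi)\ge\Delta_j+\xi$. Therefore $z_t\ge\pi_t(g_j-\xi)\ge\ell_t^j$.

*Inside $S$, compare volumes.* Translate $Q(\pi(s))$ by the restriction of $\pi(s)-\mathbf z$ to $S$. By down-closure, the result is contained in $Q(\mathbf z)$. Each of its points $\mathbf u$ satisfies $\mathbf z+\mathbf u\succeq\boldsymbol\ell^j$. So the proposal succeeds with probability at least $\exp(F(\mathbf z)-f(s))$.

Use convexity of $F$, then $\lambda\ge\lambda_0$ and monotonicity of $F$, and then (6):

$$
\begin{aligned}
F(\mathbf z)&\ge F(\boldsymbol\ell^{j-1})+\lambda\big(F(\boldsymbol\ell^{j-1})-F(\boldsymbol\ell^{j-2})\big)\\
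&\ge(1+\lambda_0)F(\boldsymbol\ell^{j-1})-\lambda_0F(\boldsymbol\ell^{j-2})\\
&\ge(1+\lambda_0)f(g_{j-1})-\lambda_0f(g_{j-2}-\xi).
\end{aligned}
$$

Lemma 6 gives

$$\lambda_0\big(f(g_{j-2}-\xi)-f(g_{j-2})\big)\le4n^2M^{-7}\le1,\qquad f(s)-f(g_j)\le8nM^{-2}\le1.$$

Combining these,

$$f(s)-F(\mathbf z)\le2+f(g_j)-f(g_{j-1})-\lambda_0\big(f(g_{j-1})-f(g_{j-2})\big)=2+\Delta_j(\sigma_j-\sigma_{j-1}).\qquad∎$$

### A.7 Proof of Theorem 3

Start from $\boldsymbol\ell=\mathbf 0$. We describe a *phase* that keeps $\boldsymbol\ell\preceq\mathbf p^*$ and never increases the gap. If $\Gamma=g(\boldsymbol\ell)$ exceeds $\tau$, the phase reduces the gap to at most $15\Gamma/16$.

Let $\mathbf r=\mathbf p^*-\boldsymbol\ell$. A target whose coverage cannot be raised from $\boldsymbol\ell$ within $\mathcal P$ has $r_t=0$. It is never attacked at a point $\mathbf p\succeq\boldsymbol\ell$ of positive gap, so we hold its coverage fixed and ignore it. On the remaining targets, let $\mathbf u$ maximize $\sum_t\ln u_t$ subject to $\boldsymbol\ell+\mathbf u\in\mathcal P$. This is the proportionally fair allocation [5]. Since $\mathbf r$ satisfies the same constraint, first-order optimality gives

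$$\sum_tr_t/u_t\le n. \tag{8}$$

**The phase.** Set $\mathbf x^1=\mathbf u/2$. *Stage* $i$ works with the point $\mathbf p^i=\boldsymbol\ell+\mathbf x^i$.

1. Query $\mathbf p^i$ and mark the attacked target $t_i$.
2. Split the other targets into at most $\lceil\sqrt n\rceil$ groups of size at most $\lceil\sqrt n\rceil$.
3. Test all groups in parallel. To test $G$, query $\mathbf p^i$ with $x_t^i$ halved for every $t\in G$. If the attacked target is in $G$, mark it, split the rest of $G$ in half, and test both halves in the next round.
4. When no groups remain, obtain $\mathbf x^{i+1}$ by doubling the marked coordinates. Clear the marks.

Stop as soon as $\mathbf p^{i+1}\notin\mathcal P$, or more than $n$ doublings have occurred in the phase, or $\lceil3\sqrt n\rceil$ stages are complete. Then apply TRIM to $\boldsymbol\ell$ and the point $\mathbf p^i$ of the last completed stage, with $\eta=1/16$.

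**Cost.** A stage takes $O(\log n)$ rounds. It uses $O(\sqrt n)$ queries, plus at most two for each mark. The stages of a phase therefore take $O(\sqrt n\log n)$ rounds and $O(n)$ queries.

In TRIM with a single point of gap $s$, target $t$ is attacked when $\ell_t+y<\pi_t(s)$ and is not attacked when $\ell_t+y>\pi_t(s)$. So it can be carried out by binary search over $Y$, where $|Y|=O(B)$. This takes $O(\log B)$ rounds and $O(n\log B)$ queries.

**Progress.** Let $s_i=g(\mathbf p^i)$. This sequence is nonincreasing and at most $\Gamma$. By Lemma 4, it suffices to show that the last stage has $s_i\le7\Gamma/8$. Suppose instead that $s_i>7\Gamma/8$ in every stage.

A marked target was attacked with coverage at least $\ell_t+x_t^i/2$, in a query of gap at least $s_i$. By Lemma 1 and convexity of $\pi$,

$$\ell_t+x_t^i/2\le\pi_t(7\Gamma/8)\le\tfrac78\pi_t(\Gamma)+\tfrac18p_t^*\le\ell_t+r_t/8.$$

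So after doubling, $x_t^{i+1}\le r_t/2$. This has two consequences. First, $\mathbf x^{i+1}\preceq(\mathbf u+\mathbf r)/2$, so $\mathbf p^{i+1}\in\mathcal P$. Second, target $t$ is doubled at most $r_t/u_t$ times, so by (8) there are at most $n$ doublings. The phase therefore runs all $\lceil3\sqrt n\rceil$ stages.

An unmarked target belongs to a group whose test drew an attack outside the group. That test has gap at most $s_i$, so $\ell_t+x_t^i/2\ge\pi_t(s_i)$. For a marked target, $\ell_t+x_t^{i+1}/2=p_t^i\ge\pi_t(s_i)$. Hence

$$\boldsymbol\ell+\mathbf x^{i+1}/2\succeq\pi(s_i).$$

For $i\ge2$ and $t=t_i$, this inequality for stage $i-1$ gives $s_i\le s_{i-1}-b_tx_t^i/2$. Also $b_tr_t\ge b_t(p^*_t-p^i_t)=s_i>7\Gamma/8$. There are two kinds of stage $i\ge2$.

- If $x_t^i\ge r_t/\sqrt n$, the gap drops by at least $7\Gamma/(16\sqrt n)$. The total drop is less than $\Gamma/8$, so there are at most $2\sqrt n/7$ such stages.
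- Otherwise $x_t^i=2^ku_t/2<r_t/\sqrt n$ for some integer $k\ge0$. Since $x_t$ is then doubled, each pair $(t,k)$ occurs at most once. At most $y$ integers $k\ge0$ satisfy $2^k<y$. So by (8) there are at most $\sum_t2r_t/(u_t\sqrt n)\le2\sqrt n$ such stages.

Together with the first stage, this is fewer than $3\sqrt n$ stages, a contradiction.

**Conclusion.** After $O(B)$ phases the gap is at most $\tau$. Lemma 5 with $M=2$ then finds $\mathbf p^*$ in $O(B)$ rounds and $O(nB)$ queries. This proves the first claim.

Now let $B\le\sqrt n$ and $q\le n^{O(1)}$. Splitting each round into batches of at most $q$ queries gives $\rho(n,B,q)=O\big(B(n/q+\sqrt n)\log n\big)$. Conversely, Lemma 3 gives $\Omega(nB/(q\log n))$. Since $\rho$ is nonincreasing in $q$, Theorem 1 gives $\Omega(B\sqrt n/\log n)$. ∎
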